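# A Short Correctness Proof for L⋆ with Blanks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm $L^\star_\square$ of Moeller, Wiener, Solko-Breslin, Koch, Foster and Silva learns an automaton from a teacher who may answer "don't care". Their main theorem says that, over a finite alphabet, if some DFA separates the teacher's positive and negative words, then the algorithm halts and returns a separating DFA of minimum size. We give a shorter, self-contained proof. It consists of one lemma, which says that each table occupies the learner for finitely many steps, and one extremal choice, which gives termination and minimality together. The same argument covers the three optimizations proposed for the algorithm.

**2012 ACM Subject Classification** Theory of computation → Active learning

**Keywords and phrases** Automata Learning, Incomplete Teachers, Separating Automata

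## 1 Introduction

Angluin's $L^\star$ algorithm [1] infers a finite automaton by questioning a teacher who can classify every word. In applications, the teacher often knows only a set $L_+$ of words to accept and a set $L_-$ of words to reject. The goal is then to find a smallest automaton that respects both sets.

Moeller et al. [8] formalize this setting as the *incomplete Minimally Adequate Teacher* (iMAT) framework. Their learner, $L^\star_\square$, keeps a worklist of observation tables with blank entries and asks a solver to fill in the blanks. They prove that it halts with a minimum-size separating DFA whenever a separating DFA exists [8, Theorems 10 and 11].

The difficulty is that a failure of the solver concerns only one choice of rows. It does not rule out all automata of the same size. The original proof handles this with a three-part compatibility relation between tables and a minimum automaton. It shows that the worklist always holds a compatible table, proves that a compatible table of full size can be completed, and then treats minimality and termination separately.

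This paper replaces those steps with a single choice. Fill in all blanks using any separating DFA, and take a largest table in the run whose upper rows come out distinct. The solver can never fail on that table, since a failure would produce a larger one. So the search stops there at the latest.

Our contributions are as follows:

1. We prove the main theorem of [8], for the same algorithm and under the same assumptions, from the definitions alone (Section 4).
2. We show that the proof also applies to any combination of the three optimizations in [8] (Section 5).

We begin with the framework and the algorithm, both of which are due to Moeller et al.

## 2 The iMAT Framework

### 2.1 Automata and Queries

Fix a finite alphabet $\Sigma$, and write $\varepsilon$ for the empty word. DFAs have total transition functions, and the *size* of a DFA is its number of states.

The Teacher holds disjoint sets $L_+, L_- \subseteq \Sigma^*$, which need not be finite or regular. A DFA is *separating* if it accepts all of $L_+$ and rejects all of $L_-$. There are two kinds of query.

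**Membership:** Given a word $u$, the Teacher answers $+$ if $u \in L_+$, $-$ if $u \in L_-$, and $\square$ (blank) otherwise.

**Validity:** Given a DFA, the Teacher answers "yes" if it is separating. Otherwise the Teacher returns a *counterexample*, a word of $L_+ \cup L_-$ that the DFA misclassifies.

### 2.2 Data Structures

▶ **Definition 1** (Tables and Fillings). A *table* is a pair $(S,E)$ of finite sets of words, both containing $\varepsilon$, with $E$ closed under taking suffixes. Its *entries* are the words $se$ with $s \in S \cup S\Sigma$ and $e \in E$, each labelled by its membership answer.

A *filling* is a function $f\colon \Sigma^* \to \{+,-\}$ that agrees with every non-blank label. Under $f$, the *row* of $s$ is the function $e \mapsto f(se)$ on the set $E$ of *columns*. The table is

- *$f$-distinct* if the words of $S$ have pairwise different rows;
- *$f$-closed* if every word of $S\Sigma$ has the same row as some word of $S$.

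A filling with both properties is a *completion*.

Only the values of $f$ on the finitely many entries matter. Given a table, the *Solver* returns a completion if there is one, and UNSAT otherwise.

▶ **Definition 2** (Hypothesis). A completion $g$ of $(S,E)$ defines a DFA $H_g$ with state set $S$ and start state $\varepsilon$. A state $s$ is accepting if $g(s)=+$. The letter $a$ leads from $s$ to the unique word of $S$ that has the same row as $sa$.

This is the automaton of [8], with each state named by its word instead of its row.

## 3 The $L^\star_\square$ Learner

Figure 1 shows the algorithm. Membership queries are made whenever new entries appear. The Solver may choose any completion, and the Teacher any counterexample.

> 1. Start with the worklist $[(\{\varepsilon\},\{\varepsilon\})]$.
> 2. Send the head $(S,E)$ of the worklist to the Solver.
>    - **(a)** On UNSAT, delete the head. For each $s' \in S\Sigma - S$, append $(S \cup \{s'\}, E)$ at the back. Repeat step 2.
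>    - **(b)** On a completion $g$, make a validity query for $H_g$.
>      - **(i)** On "yes", return $H_g$.
>      - **(ii)** On a counterexample $c$, replace the head by $(S, E \cup \mathrm{suffixes}(c))$. Repeat step 2.

**Figure 1** The learner $L^\star_\square$.¹

We regard step 2(b)(ii) as adding columns to the same table, and we call the steps spent on one table its *turn*. *Round* 1 consists of the initial table, and round $k+1$ consists of the tables appended during the turns of round $k$. Thus each round has finitely many tables, and those of round $k$ have $|S|=k$. Since tables are appended at the back, the learner finishes each round before it starts the next.

### 3.1 Example

Let $\Sigma=\{a\}$, $L_+=\{aa\}$ and $L_-=\{aaa\}$. The initial table is entirely blank. Suppose the Solver fills it with $-$. The hypothesis rejects everything, so the Teacher returns $aa$ and the columns become $\{\varepsilon,a,aa\}$. The rows of $\varepsilon$ and $a$ now differ in column $aa$ under every filling, and round 1 ends with UNSAT.

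Round 2 has one table, with $S=\{\varepsilon,a\}$. The row of $aa$ cannot equal that of $a$, so a completion must match it with the row of $\varepsilon$. This yields the two-state DFA for words of even length, which the learner returns.

¹ Figure 5 of [8] prints step 2(b)(ii) as pushing the extended table without removing the old one. The examples and the OCaml code in [8] replace the old table, and we follow them. The replacement is needed: otherwise the all-blank initial table of Section 3.1 would never leave the worklist.

## 4 Correctness of $L^\star_\square$

We first show that the learner cannot stay on one table forever.

▶ **Lemma 3** (Finite Turns). *Every turn has finitely many steps.*

**Proof.** Let $g$ be a completion of $(S,E)$, let $c=a_1\cdots a_m \in E$, and let $\varepsilon=s_0,s_1,\dots,s_m$ be the states that $H_g$ visits on $c$. The words $s_{i-1}a_i$ and $s_i$ have the same row, and $a_{i+1}\cdots a_m$ is a column. Therefore
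$$g(c)=g(s_0a_1\cdots a_m)=g(s_1a_2\cdots a_m)=\dots=g(s_m),$$
so $H_g$ accepts $c$ exactly when $g(c)=+$.

Each earlier counterexample of the turn is a column, and its entry in the row of $\varepsilon$ is not blank. Hence $H_g$ classifies it correctly, and so differs from every earlier hypothesis of the turn. There are only finitely many DFAs with state set $S$. ◀

▶ **Theorem 4** (Termination and Minimality). *If a separating DFA exists, then every run of $L^\star_\square$ halts and returns a separating DFA of minimum size.*

**Proof.** Fix a run, and let $M$ be any separating DFA, with $n$ states. Put $f(u)=+$ if $M$ accepts $u$, and $f(u)=-$ otherwise. Then $f$ is a filling of every table. Words that lead $M$ to the same state have the same row under $f$, so an $f$-distinct table has $|S|\le n$.

The initial table is $f$-distinct. Hence, among the tables that are $f$-distinct when they enter the worklist, we can choose one with $k=|S|$ as large as possible, and $k\le n$.

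The Solver never answers UNSAT on this table. Indeed, suppose it does, at a moment when the columns are $E$. Adding columns keeps different rows different, so $(S,E)$ is $f$-distinct. As it has no completion, it is not $f$-closed: some $s' \in S\Sigma$ has a row different from the rows of all words in $S$. Then step 2(a) appends the $f$-distinct table $(S\cup\{s'\},E)$, contradicting the choice of $k$.

So the chosen table is never deleted, and the learner never gets past round $k$. Rounds $1,\dots,k$ contain finitely many turns, each finite by Lemma 3, so the learner returns during one of them. Its output passed a validity query and has at most $k\le n$ states. Since $M$ was an arbitrary separating DFA, the output has minimum size. ◀

Theorem 4 contains both Theorem 10 (partial correctness) and Theorem 11 (termination) of [8].

▶ **Remark 5.** The proof selects $s'$ by its row, whereas the proof of [8, Lemma 8] first selects a word that reaches a new state of $M$. A new row implies a new state, but the converse fails. For instance, let $L_+=\{a,bb\}$ and let $L_-$ be its complement in $\{a,b\}^*$. In the initial table, both $a$ and $b$ reach new states, but only $a$ has a new row. Selecting by row means that the states of $M$ enter our proof only through the bound $|S|\le n$.

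## 5 Optimizations

Section 8.1 of [8] proposes three changes to the learner.

**Unsat cores.** With UNSAT, the Solver supplies a set $C\subseteq S\Sigma-S$ such that no filling both makes the table distinct and matches the row of every word of $C$ with a row from $S$. Step 2(a) appends tables only for $s'\in C$.

**Suffix-set sharing.** The suffixes of each counterexample are added to all tables in the worklist.

**Heuristic prioritization.** Step 2 may work on any table in the worklist that has the least $|S|$.

▶ **Corollary 6.** *Theorem 4 holds under any combination of these changes.*

**Proof.** With unsat cores, the defining property of $C$, applied to $f$, lets us take $s'\in C$ in the proof of Theorem 4. With sharing, the columns of each table still only grow, remain closed under suffixes, and include that table's counterexamples. The proofs use nothing else about how columns change. With prioritization, the rounds are still served in order, and Lemma 3 bounds the steps spent on each table whether or not they are consecutive. ◀

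## 6 Related Work

**The original proof.** The closest work is that of Moeller et al. [8], whose proof is the only earlier one we know for $L^\star_\square$. We keep three of their ideas: filling blanks from a separating DFA while keeping rows distinct (the second condition of their Definition 7), the breadth-first order (their Lemma 6, which our rounds express), and counting automata to bound the number of counterexamples.

We do not need the other two compatibility conditions, the worklist invariant with its case analysis (their Lemma 8), or the completion of a table of full size (their Lemma 9). We also never use that the reference DFA is minimal or that its states are reachable. The extremal choice takes the place of these steps and of the two separate concluding arguments. The fact that hypotheses respect earlier counterexamples is used without proof in their Theorem 11, and Lemma 3 proves it.

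**Complete teachers.** That a hypothesis agrees with its table goes back to Angluin [1]. The chain of equalities in Lemma 3 is the one Rivest and Schapire [9] use to analyze counterexamples. Adding suffixes as columns, so that the upper rows stay distinct, is due to Maler and Pnueli [7]. The step from $S$ to $S\cup\{s'\}$ in Theorem 4 is the usual repair of an unclosed table in $L^\star$, applied to the language of $M$.

**Other solver-based learners.** Grinchtein, Leucker and Piterman [4] combine tables with blanks and SAT solving. Leucker and Neider [6] survey such learners, including one that simply enumerates DFAs by size. The mere existence of a terminating, minimal iMAT learner is therefore easy, and the content of Theorem 4 is that the particular search of $L^\star_\square$ succeeds.

Laumen, Snel and Vaandrager [5] give a learner without a worklist, $L^\#_\square$, and prove it correct using apartness and morphisms of three-valued automata. Ferreira, Batz and Silva [2] learn weighted automata from a complete teacher. For finite semirings, they prove termination by the same count of non-repeating hypotheses that ends Lemma 3. Both learners ask the solver whether *any* automaton of a given size fits the data, so an UNSAT answer is itself a lower bound. The solver of $L^\star_\square$ answers a narrower question, so those proofs do not establish Theorem 4.

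Stan, Pommellet and Jacquot [10] extend iMAT with inductive constraints. Their learner uses a single table and need not return a smallest automaton.

## 7 Discussion

The correctness of $L^\star_\square$ rests on one fact for each answer of the Solver. A completion yields a hypothesis not yet tried on that table. An UNSAT answer on an $f$-distinct table yields a larger $f$-distinct table. Both can happen only finitely often, and the breadth-first order makes the result minimal.

The argument gives no polynomial bound on the running time. None should be expected, since finding a smallest consistent DFA is NP-hard even for finite $L_+$ and $L_-$ [3]. We have also treated only teachers with validity queries. The variant in [8] with distinguish queries can run forever on infinite example sets, and it lies outside Theorem 4.

## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
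2. Tiago Ferreira, Kevin Batz, and Alexandra Silva. SMT-based active learning of weighted automata. arXiv:2605.07758, 2026.
3. E. Mark Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.
4. Olga Grinchtein, Martin Leucker, and Nir Piterman. Inferring network invariants automatically. In *IJCAR*, LNCS 4130, pages 483–497, 2006.
5. Jasper Laumen, Leonne Snel, and Frits Vaandrager. An $L^\#$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294, 2026.
6. Martin Leucker and Daniel Neider. Learning minimal deterministic automata from inexperienced teachers. In *ISoLA*, LNCS 7609, 2012.
7. Oded Maler and Amir Pnueli. On the learnability of infinitary regular sets. In *COLT*, 1991.
8. Mark Moeller, Thomas Wiener, Alaia Solko-Breslin, Caleb Koch, Nate Foster, and Alexandra Silva. Automata learning with an incomplete teacher. In *ECOOP*, LIPIcs 263, 2023.
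9. Ronald L. Rivest and Robert E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347, 1993.
10. Daniel Stan, Adrien Pommellet, and Juliette Jacquot. Automata learning with an incomplete but inductive teacher. arXiv:2602.21073, 2026.
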